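# A DIRECT CONVERGENCE PROOF FOR METROPOLIS-TYPE ANNEALING IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorems of Gelfand and Mitter [*SIAM J. Control Optim.*, 31 (1993), pp. 111–131] for two Metropolis-type annealing algorithms in $\mathbb R^d$. A supermartingale confines the chain to a ball. There the transitions are eventually reversible, and an elementary Poincaré inequality gives convergence. No diffusion approximation, stochastic approximation theorem, or large deviation estimate is used. The argument treats both algorithms together. It also shows that the law of the chain approaches the current Gibbs measure in total variation, and that the cooling constant $C_0$ may be replaced by $\frac23C_0$.

**Key words.** simulated annealing, Metropolis algorithm, global optimization, Poincaré inequality, supermartingales

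**AMS subject classifications.** 60J05, 65C40, 90C26

## 1. Introduction

Let $U$ be a smooth function on $\mathbb R^d$ whose global minima are sought, with no bound on their location known in advance. A Metropolis-type annealing algorithm proposes random moves and accepts uphill moves with a probability governed by a slowly decreasing temperature. Its continuous-time counterpart is the diffusion

$$dY(t)=-\nabla U(Y(t))\,dt+\sqrt{C/\log t}\;dW(t).\tag{1.1}$$

Chiang, Hwang, and Sheu [3] showed that, for suitable $U$, the law of $Y(t)$ tends to the zero-temperature limit $\pi$ of the Gibbs measures when $C$ exceeds a constant $C_0$ defined by an action functional. An analytic approach to annealing, based on spectral gaps, was developed by Holley and Stroock [10] for finite sets and by Holley, Kusuoka, and Stroock [9] for diffusions on compact manifolds. It was carried over to (1.1) in [11], [12]. Fournier and Tardif [6] weakened the growth assumptions by proving that the paths are bounded and reducing to the compact case. Recently Wang and Zhu [14] used a Poincaré inequality on a ball to study (1.1) and an implicit discretization of it.

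Gelfand and Mitter [8] considered Metropolis chains whose Gaussian steps have variance $B/(k\log\log k)$ and whose temperature is $B/(2A\log\log k)$, both modified far from the origin. Roughly, their main result [8, Thms. 3 and 4] says that the law of the chain tends to $\pi$ if $B/A>C_0$. Results for a fixed proposal distribution, such as those of [5], do not cover these chains.

The proof in [8], which is the only one we know, has three layers. The chain is first written as a noisy gradient recursion, and four lemmas estimate two conditional moments of the resulting noise sequences. Variants of the tightness and convergence theorems of [7] then compare the recursion with (1.1). Finally, the behavior of (1.1) comes from [3]. Substituting a later analysis of (1.1) would change only the last layer.

Here we work with the chain itself. We show that its whole path lies in a fixed ball with probability close to one. On that ball it is eventually an ordinary Metropolis chain, for which the Gibbs measure is exactly invariant, so there is no approximation error to follow over long times. Moreover, the confinement holds for all time, so the $L^2$ argument can start at one fixed step. A single accepted Gaussian move then supplies all the smoothing required. The tools are Taylor's formula, Gaussian integration by parts, the maximal inequality for supermartingales, and elementary Hilbert space theory. No result of the cited papers is assumed.

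Several ingredients are borrowed. The $L^2$ recursion and the critical depth come from [9], [10], and the plan of proving boundedness and then localizing comes from [6]. The linearization of the acceptance probability comes from [8], although we need it only to see that the drift points inward and that rejections are rare. Positivity of the Metropolis operator is known from [1], [13]. Subdividing segments and chaining averages over overlapping balls are standard ways to prove Poincaré inequalities; compare [2] and [14], and see [4] for small-step Metropolis chains with a fixed target. Our contribution is to combine these ideas, by means of the Lyapunov function of §2.2, into a short proof for the chains of [8].

Section 2 contains a convergence theorem on a ball and a boundedness criterion. Section 3 describes the algorithms and states the main theorem, which is proved in §4.

## 2. Two results on annealing chains

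Put $\rho(x)=(1+|x|^2)^{1/2}$; this function is $1$-Lipschitz. We write $HU$ for the Hessian of $U$, $|Q|$ for the volume of a set $Q$, and $\|\nu-\nu'\|=\sup_F(\nu(F)-\nu'(F))$ for the total variation distance between probability measures. The symbols $\mathbb P_x,\mathbb E_x$ refer to a chain with $X_0=x$. The positive constants $c,C$ may change from line to line, but never depend on the time, the state, or a test function.

Throughout, $A,B>0$ are fixed, $a_k,b_k$ are positive, and $\beta_k=2a_k/b_k^2$. For large $k$,

$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k\log\log k},\qquad\text{so that}\qquad \beta_k=\frac{2A}{B}\log\log k.$$

### 2.1. Convergence on a ball

*Condition 1.* The function $U:\mathbb R^d\to[0,\infty)$ is $C^2$, and $\langle\nabla U(x),x\rangle\ge c\rho(x)^2-C$ for all $x$.

Under this condition $U$ grows at least quadratically and $S_0=\{\nabla U=0\}$ is compact. Let $\pi_k$ be the probability measure on $\mathbb R^d$ with density proportional to $e^{-\beta_kU}$. Fix a global minimizer $x_*$ and define the critical depth

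$$h_*=\sup_{y\in S_0}\ \inf_\phi\ \Big(\max_t U(\phi(t))-U(y)\Big)\in[0,\infty),$$

where $\phi$ ranges over continuous paths from $x_*$ to $y$.

Call a closed ball $D$ centered at the origin *large* if

$$D\supset\{U\le \max\nolimits_{S_0}U+h_*+1\}\qquad\text{and}\qquad\langle\nabla U(z),z\rangle>0\ \text{ for } z\in\partial D.$$

Every sufficiently large radius gives such a ball. Let $P_k$ be the following Markov kernel on $D$. From $x$, draw $y\sim\mathcal N(x,b_k^2I)$, move to $y$ with probability $1_D(y)e^{-\beta_k[U(y)-U(x)]^+}$, and otherwise stay at $x$. This kernel is reversible with respect to $\mu_k=\pi_k(\,\cdot\mid D)$.

**THEOREM 1.** *Assume Condition 1, let $B/A>2h_*$, and let $D$ be a large ball. For every sufficiently large $n$ and every $\Lambda<\infty$,*

$$\lim_{k\to\infty}\|\nu P_n\cdots P_{k-1}-\pi_k\|=0,$$

*uniformly over probability measures $\nu$ on $D$ with Lebesgue density at most $\Lambda$.*

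The theorem rests on a one-step contraction.

**LEMMA 1.** *For each $h>h_*$ there is $c>0$ such that, for all large $k$ and all $f\in L^2(D)$,*

$$\operatorname{Var}_{\mu_k}(P_kf)\le(1-\lambda_k)\operatorname{Var}_{\mu_k}(f),\qquad \lambda_k=c\,b_k^2e^{-h\beta_k}.$$

*Proof of Theorem 1.* Choose $h>h_*$ with $\alpha=2Ah/B<1$. Since $U\ge0$ and $\beta_k$ is eventually increasing, for large $k$ we have

$$\frac{d\mu_k}{d\mu_{k+1}}\le e^{(\beta_{k+1}-\beta_k)\max_DU}=:1+\varepsilon_k.$$

Here

$$\varepsilon_k=O\Big(\frac1{k\log k}\Big),\qquad \lambda_k=\frac{cB}{k(\log k)^\alpha\log\log k}.$$

Thus $\varepsilon_k=o(\lambda_k)$ and $\sum\lambda_k=\infty$.

Let $f_k$ be the density of $\nu_k=\nu P_n\cdots P_{k-1}$ with respect to $\mu_k$, and put $\chi_k=\operatorname{Var}_{\mu_k}(f_k)$. The initial value $\chi_n$ is bounded uniformly in $\nu$. By reversibility $d\nu_{k+1}/d\mu_k=P_kf_k$, so Lemma 1 gives

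$$1+\chi_{k+1}=\int(P_kf_k)^2\frac{d\mu_k}{d\mu_{k+1}}\,d\mu_k\le(1+\varepsilon_k)\big(1+(1-\lambda_k)\chi_k\big).$$

Fix $\eta\in(0,1)$. Eventually $\varepsilon_k\le\eta\lambda_k/2$, and then

$$\chi_{k+1}-\eta\le(1-\lambda_k/2)(\chi_k-\eta).$$

It follows that $\chi_k\to0$, and hence $\|\nu_k-\mu_k\|\le\sqrt{\chi_k}\to0$, uniformly in $\nu$.

Finally, $\bar U=U-U(x_*)$ exceeds $1$ off $D$. Therefore, once $\beta_k\ge1$,

$$\|\mu_k-\pi_k\|=\pi_k(D^c)\le\frac{e^{-(\beta_k-1)}\int e^{-\bar U}}{e^{-\beta_k/2}\,|\{\bar U\le\frac12\}|}\longrightarrow0.\qquad\square$$

*Proof of Lemma 1.* Drop the index $k$ and assume $b\le1$. Let $m=e^{-\beta U}$, let $q$ be the density of $\mathcal N(0,b^2I)$, and put $J(x,y)=q(x-y)\,(m(x)\wedge m(y))$. The unnormalized Dirichlet form of $P$ is

$$\mathcal E(f)=\int_D f\,(f-Pf)\,m=\frac12\iint_{D^2}(f(x)-f(y))^2J(x,y)\,dx\,dy.$$

Write $q=\tilde q*\tilde q$, where $\tilde q$ is the density of $\mathcal N(0,b^2I/2)$. Discarding the nonnegative contribution of rejected moves, we get

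$$\int_D f\,(Pf)\,m\ge\iint_{D^2}f(x)f(y)J(x,y)\,dx\,dy=\int_0^\infty\!\!\int_{\mathbb R^d}\Big(\int_{D\cap\{m>t\}}f(x)\tilde q(x-z)\,dx\Big)^2dz\,dt\ge0.$$

So the self-adjoint contraction $P$ of $L^2(\mu)$ is positive, and $P^2\le P$. Applied to $f-\mu(f)$, this gives $\operatorname{Var}_\mu(Pf)\le\operatorname{Var}_\mu(f)-\mathcal E(f)/\int_Dm$. It therefore suffices to find a number $f_0$ with

$$\int_D(f-f_0)^2m\le Cb^{-2}e^{\beta h}\mathcal E(f).\tag{2.1}$$

Fix $\eta\in(0,1)$ with $h_*+3\eta\le h$. By intersecting $D$ with small open balls, cover it by finitely many nonempty, convex, relatively open sets $Q_i$ of diameter at most $1$, on each of which $U$ oscillates by at most $\eta$. Number them so that $x_*\in Q_0$. The cover does not depend on $k$. Put

$$u_i=\sup_{Q_i}U,\qquad f_i=\frac1{|Q_i|}\int_{Q_i}f,\qquad e_i=\int_{Q_i}(f-f_i)^2.$$

*Step 1: one set of the cover.* Let $N=\lceil1/b\rceil$. For $x,y\in Q_i$ put $z_j=x+\frac jN(y-x)\in Q_i$. Then $|z_{j+1}-z_j|\le b$ and

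$$(f(x)-f(y))^2\le N\sum_{j=0}^{N-1}(f(z_j)-f(z_{j+1}))^2.$$

Each linear map $(x,y)\mapsto(z_j,z_{j+1})$ has determinant $N^{-d}$. Integration over $Q_i^2$ thus yields

$$2|Q_i|\,e_i\le N^{d+2}\iint_{z,z'\in Q_i,\ |z-z'|\le b}(f(z)-f(z'))^2\,dz\,dz'.$$

On this domain $J\ge cb^{-d}e^{-\beta u_i}$. Since $N\le2/b$, we obtain

$$e_i\le Cb^{-2}e^{\beta u_i}\mathcal E(f).\tag{2.2}$$

*Step 2: each $x\in D$ is joined to $x_*$ by a connected subset of $D$ on which $U\le U(x)+h_*+\eta$.* Let $\Gamma$ be the component of $x$ in the compact set $D\cap\{U\le U(x)\}$, and let $y$ minimize $U$ on $\Gamma$. If $\nabla U(y)\ne0$, then $U$ decreases along a short segment from $y$ in the direction $-\nabla U(y)$. This segment stays in $D$, even if $y\in\partial D$, because $D$ is large. It therefore lies in $\Gamma$, contradicting the choice of $y$.

Hence $y\in S_0$, and some path from $x_*$ to $y$ has $U\le U(y)+h_*+\eta$. The path lies in $D$, again because $D$ is large. Its union with $\Gamma$ is the required set.

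*Step 3: chaining.* Fix $i$ and apply Step 2 to a point of $Q_i$. Among the sets $Q_j$ meeting the resulting connected set, there is a chain from $Q_i$ to $Q_0$ whose consecutive members intersect. Every member has $u_j\le u_i+h_*+2\eta$. For consecutive members, $|Q_j\cap Q_l|>0$ and

$$|Q_j\cap Q_l|\,(f_j-f_l)^2\le2(e_j+e_l).$$

Consequently $\int_{Q_i}(f-f_0)^2\le C\sum_je_j$, the sum being over the chain. Using (2.2) and the bound $m\le e^{-\beta(u_i-\eta)}$ on $Q_i$, we find

$$\int_{Q_i}(f-f_0)^2m\le Cb^{-2}e^{\beta(h_*+3\eta)}\mathcal E(f).$$

Summing over $i$ proves (2.1). $\square$

### 2.2. Boundedness

The next result holds for all $A,B>0$.

**THEOREM 2.** *Let $\{X_k\}$ be a Markov chain in $\mathbb R^d$, and let $c_1,c_2,c_3>0$. Suppose that, for all $k$,*

$$|X_{k+1}-X_k|\le c_1b_k\,\rho(X_k)\,|W_k|,\tag{2.3}$$

*where $W_k$ is standard Gaussian and independent of $X_k$. Suppose also that, for all large $k$ and all $x$,*

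$$\mathbb E\{\langle x,X_{k+1}-x\rangle\mid X_k=x\}\le a_k\big(c_2-c_3\rho(x)^2\big).\tag{2.4}$$

*Then $\mathbb P_x\{\sup_k\rho(X_k)>M\}\to0$ as $M\to\infty$, uniformly for $x$ in a compact set.*

*Proof.* We use the Lyapunov function $\rho^p$ with the slowly growing exponent $p=p_k=\theta\log\log k$, where $\theta>0$ is chosen below. Take $k$ so large that $p\ge2$ and $c_1pb_k\le1$.

The gradient of $\rho^p$ is $p\rho^{p-2}x$, and its Hessian has operator norm at most $p^2\rho^{p-2}$. By (2.3), $\rho\le\rho(X_k)e^{|W_k|/p}$ on the segment from $X_k$ to $X_{k+1}$. Writing $\rho=\rho(x)$, we obtain from Taylor's formula

$$\mathbb E\{\rho(X_{k+1})^p\mid X_k=x\}\le\rho^p+pa_k\rho^{p-2}(c_2-c_3\rho^2)+c_4p^2b_k^2\rho^p,$$

where $c_4=c_1^2\,\mathbb E\{|W_0|^2e^{|W_0|}\}$. Since $pb_k^2=\theta(B/A)a_k$, we can fix $\theta$ so that $c_4pb_k^2=c_3a_k/2$. The right side becomes

$$\rho^p+pa_k\rho^{p-2}(c_2-c_3\rho^2/2).$$

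The last term is positive only if $\rho^2<2c_2/c_3$. Hence there are $L$ and $n\ge3$ such that

$$\mathbb E\{\rho(X_{k+1})^{p_k}\mid X_k\}\le\rho(X_k)^{p_k}+(A/k)L^{p_k},\qquad k\ge n.$$

Put $Y_k=1\wedge(\rho(X_k)/M)^{p_k}$. For $t>0$ the quantity $1\wedge t^p$ is nonincreasing in $p$, so the growth of the exponent costs nothing:

$$\mathbb E\{Y_{k+1}\mid X_k\}\le Y_k+\tau_k,\qquad \tau_k=\frac Ak\Big(\frac LM\Big)^{p_k}=\frac{A}{k(\log k)^{\theta\log(M/L)}}.$$

For large $M$ the series $\sum_{k\ge n}\tau_k$ converges, and $Y_k+\sum_{j\ge k}\tau_j$, $k\ge n$, is a nonnegative supermartingale. By the maximal inequality,

$$\mathbb P_x\Big\{\sup_{k\ge n}\rho(X_k)>M\Big\}\le\mathbb E_xY_n+\sum_{k\ge n}\tau_k.$$

The series tends to $0$ as $M\to\infty$ by dominated convergence. Moreover, (2.3) gives

$$\max_{k\le n}\rho(X_k)\le\rho(X_0)\prod_{k<n}(1+c_1b_k|W_k|).$$

Thus $\mathbb E_xY_n$ and $\mathbb P_x\{\max_{k\le n}\rho(X_k)>M\}$ also tend to $0$, uniformly on compact sets. $\square$

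## 3. Metropolis-type annealing algorithms

The two algorithms of [8] can be described together. Fix $\gamma>0$ and let $\sigma_k(x)=(a_k^\gamma|x|)\vee1$. Given $X_k=x$, draw an independent standard Gaussian vector $W_k$ and form the candidate $y=x+b_k\sigma_k(x)W_k$. Set $X_{k+1}=y$ with probability

$$s_k(x,y)=\exp\Big(-\beta_k\frac{[G(y)-G(x)]^+}{\sigma_k(x)^2}\Big),$$

and set $X_{k+1}=x$ otherwise. The function $G$ is determined by $k$ and $x$ as follows.

*Algorithm 1.* Always take $G=U$.

*Algorithm 2.* Take $G=U$ if $U(x)\le a_k^{-\gamma}\rho(x)^2$, and take $G=|\cdot|^2$ otherwise.

We use the Hessian bound that appears in [8] as Condition 7.

*Condition 2.* For some $\delta>0$,

$$\limsup_{|x|\to\infty}\ \sup_{|y-x|<\delta|x|}|HU(y)|\,\frac{|x|^2}{U(x)}<\infty.$$

**THEOREM 3.** *Assume Conditions 1 and 2, and let $0<\gamma<\frac14$. Suppose that either*

(i) *$\{X_k\}$ follows Algorithm 1 and $|\nabla U(x)|=O(|x|)$ as $|x|\to\infty$, or*

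(ii) *$\{X_k\}$ follows Algorithm 2 and $|\nabla U(x)|=O(U(x)/|x|)$ as $|x|\to\infty$.*

*If $B/A>2h_*$, then for every compact $K\subset\mathbb R^d$,*

$$\lim_{k\to\infty}\ \sup_{x\in K}\|\mathbb P_x\{X_k\in\cdot\}-\pi_k\|=0.$$

To recover the statements of [8], define

$$V(x,y)=\lim_{t\to\infty}\ \inf_{\phi(0)=x,\ \phi(t)=y}\ \frac12\int_0^t|\dot\phi+\nabla U(\phi)|^2\,ds,$$

where $\phi$ is absolutely continuous, and

$$C_0=\frac32\sup_{x,y\in S_0}\Big(V(x,y)-2\big(U(y)-\min U\big)\Big).\tag{3.1}$$

The formula printed in [8] omits $\min U$ and has to be read with the normalization $\min U=0$; see Remark 2.

**COROLLARY** (Gelfand and Mitter [8, Thms. 3 and 4]). *Assume Conditions 1 and 2, $0<\gamma<\frac14$, and either (i) or (ii). Suppose that the probability measures with densities proportional to $e^{-2U/\varepsilon^2}$ converge weakly to $\pi$ as $\varepsilon\to0$. If $B/A>C_0$, then for every bounded continuous $f$,*

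$$\lim_{k\to\infty}\mathbb E_xf(X_k)=\pi(f),$$

*uniformly for $x$ in a compact set.*

The first two limit relations in [8, Condition 1] imply our Condition 1, and the growth bounds in (i) and (ii) are (3.13) and (3.18) of [8]. The corollary therefore contains both theorems in full.

## 4. Proofs of Theorem 3 and the corollary

We need one estimate for the algorithms. Let $r_k(x)$ be the probability that the candidate is rejected at time $k$, given $X_k=x$.

**LEMMA 2.** *Assume Conditions 1 and 2, $0<\gamma<\frac14$, and either (i) or (ii). Then the drift inequality (2.4) holds, and $\sup_xr_k(x)\to0$.*

We deduce the theorem first and then prove the lemma.

### 4.1. Proof of Theorem 3

Fix $K$ and $\varepsilon\in(0,\frac14)$. Inequality (2.3) holds because $\sigma_k\le C\rho$. By Lemma 2 and Theorem 2, there is a large ball $D$ such that

$$\mathbb P_x\{X_k\in D\text{ for all }k\}\ge1-\varepsilon,\qquad x\in K.$$

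Fix $n$ so large that Theorem 1 applies, that $\sup_xr_{n-1}(x)\le\varepsilon$, and that $\sigma_k=1$ and $G=U$ at all states in $D$ for $k\ge n$.

For $k\ge n$, let $\Omega_k$ be the event that the candidate at time $n-1$ is accepted and $X_n,\dots,X_k\in D$. For $x\in K$ we have $\mathbb P_x(\Omega_k)\ge1-2\varepsilon>\frac12$. Since $\sigma_{n-1}\ge1$, that candidate has density at most $b_{n-1}^{-d}$. Hence the law $\nu^x$ of $X_n$ given $\Omega_n$ is carried by $D$ and has density at most $2b_{n-1}^{-d}$.

From time $n$ on, a step from a point of $D$ differs from a step of $P_k$ only in that $P_k$ rejects all candidates outside $D$. By induction on $k$, for every Borel set $F$,

$$\mathbb P_x(\Omega_k\cap\{X_k\in F\})\le\nu^xP_n\cdots P_{k-1}(F).$$

It follows that

$$\|\mathbb P_x\{X_k\in\cdot\}-\pi_k\|\le2\varepsilon+\|\nu^xP_n\cdots P_{k-1}-\pi_k\|.$$

By Theorem 1 the last term tends to $0$ uniformly in $x\in K$. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

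*Proof of Lemma 2.* Take $k$ large, condition on $X_k=x$, and suppress $k$ and $x$ in the notation. All estimates are uniform in $x\in\mathbb R^d$. Since $a\le1$, we have $a^\gamma\rho/2\le\sigma\le\rho$.

After halving $\delta$, we have

$$\frac{|\nabla U(x)|}{\rho}+\sup_{|y-x|\le\delta\rho}|HU(y)|\le C\Big(1+\frac{U(x)}{\rho^2}\Big).$$

For large $|x|$ this follows from Condition 2 and (i) or (ii), and for bounded $x$ it follows from continuity. Whenever $G=U$, the right side is at most $Ca^{-\gamma}$. In case (i) this is because $U=O(\rho^2)$, and in case (ii) it is the rule for choosing $G$. Thus, for either choice of $G$,

$$\langle\nabla G(x),x\rangle\ge c\rho^2-C,\qquad|\nabla G(x)|\le Ca^{-\gamma}\rho,\qquad\sup_{|y-x|\le\delta\rho}|HG(y)|\le Ca^{-\gamma}.\tag{4.1}$$

Put $v=\beta b\,\nabla G(x)/\sigma$. Since $\gamma<\frac14$,

$$|v|\le C\beta b\,a^{-2\gamma}=O\big(k^{2\gamma-1/2}\sqrt{\log\log k}\big)\longrightarrow0.$$

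The acceptance probability $s(w)=s_k(x,x+b\sigma w)$ satisfies

$$\big|s(w)-e^{-[\langle v,w\rangle]^+}\big|\le Ca^{1-\gamma}|w|^2,\qquad w\in\mathbb R^d.\tag{4.2}$$

Indeed, if $b|w|\le\delta$, this follows from Taylor's formula and (4.1), because $t\mapsto e^{-[t]^+}$ is $1$-Lipschitz and $\beta b^2=2a$. If $b|w|>\delta$, the left side is at most $1\le b^2|w|^2/\delta^2\le Ca|w|^2$. In particular,

$$r_k(x)=1-\mathbb E\,s(W)\le C(|v|+a^{1-\gamma})\longrightarrow0.$$

Gaussian integration by parts gives

$$\mathbb E\{We^{-[\langle v,W\rangle]^+}\}=-\kappa v,\qquad\kappa=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-|v|t-t^2/2}\,dt,$$

and $\frac14\le\kappa\le\frac12$ for large $k$. Since $b\sigma v=2a\nabla G(x)$, we conclude from (4.2) that

$$\mathbb E\{X_{k+1}-x\mid X_k=x\}=b\sigma\,\mathbb E\{Ws(W)\}=-2\kappa a\nabla G(x)+O(ba^{1-\gamma}\rho).$$

Take the inner product with $x$. The error is $o(1)\,a\rho^2$ because $ba^{-\gamma}\to0$, so the first inequality in (4.1) gives (2.4). $\square$

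### 4.2. Proof of the corollary

By hypothesis $\pi_k\to\pi$ weakly, so it suffices to show that $C_0\ge2h_*$. Let $\phi$ run from $x_*$ to $y\in S_0$. Integrate the inequality

$$\tfrac12|\dot\phi+\nabla U(\phi)|^2\ge2\langle\dot\phi,\nabla U(\phi)\rangle$$

up to a time at which $U(\phi)$ is greatest. This shows that the action of $\phi$ is at least $2(\max_tU(\phi(t))-\min U)$. Therefore

$$V(x_*,y)-2\big(U(y)-\min U\big)\ge2\inf_\phi\Big(\max_tU(\phi(t))-U(y)\Big).$$

Taking the supremum over $y\in S_0$ gives $C_0\ge3h_*\ge2h_*$. $\square$

*Remark 1.* The last line shows that $B/A>\frac23C_0$ suffices. For Algorithm 2, the range $\gamma<\frac18$ of [8] has become $\gamma<\frac14$. The lower bound on $|\nabla U|^2-\Delta U$ assumed in [8] was not used, and $\nabla U$ need not be asymptotically radial.

*Remark 2.* The normalization in (3.1) is necessary. Fix $A,B$ and $\gamma\in(0,\frac14)$, and run Algorithm 1 from the origin for the function $1+|x|^2$. The path is almost surely bounded by Lemma 2 and Theorem 2, and $b_kW_k\to0$ almost surely. So some closed ball $D$ about the origin contains all candidates with probability at least $\frac12$.

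Modify the function smoothly on a compact set disjoint from $D$ to obtain $U\ge0$ with a unique global minimizer, lying outside $D$. The chain for $U$ still remains in $D$ with probability at least $\frac12$, so its law does not tend to $\pi$. Adding a large constant to $U$ changes neither this chain nor $\pi$. It would, however, make (3.1) negative if the term $\min U$ were omitted.

## REFERENCES

[1] P. H. BAXENDALE, *Renewal theory and computable convergence rates for geometrically ergodic Markov chains*, Ann. Appl. Probab., 15 (2005), pp. 700–738.

[2] J. BOURGAIN, H. BREZIS, AND P. MIRONESCU, *Another look at Sobolev spaces*, in Optimal Control and Partial Differential Equations, IOS Press, Amsterdam, 2001, pp. 439–455.

[3] T. S. CHIANG, C. R. HWANG, AND S. J. SHEU, *Diffusion for global optimization in $\mathbb R^n$*, SIAM J. Control Optim., 25 (1987), pp. 737–752.

[4] P. DIACONIS, G. LEBEAU, AND L. MICHEL, *Geometric analysis for the Metropolis algorithm on Lipschitz domains*, Invent. Math., 185 (2011), pp. 239–281.

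[5] R. DOUC, E. MOULINES, AND J. S. ROSENTHAL, *Quantitative bounds on convergence of time-inhomogeneous Markov chains*, Ann. Appl. Probab., 14 (2004), pp. 1643–1665.

[6] N. FOURNIER AND C. TARDIF, *On the simulated annealing in $\mathbb R^d$*, J. Funct. Anal., 281 (2021), 109086; arXiv:2003.06360.

[7] S. B. GELFAND AND S. K. MITTER, *Recursive stochastic algorithms for global optimization in $\mathbb R^d$*, SIAM J. Control Optim., 29 (1991), pp. 999–1018.

[8] S. B. GELFAND AND S. K. MITTER, *Metropolis-type annealing algorithms for global optimization in $\mathbb R^d$*, SIAM J. Control Optim., 31 (1993), pp. 111–131.

[9] R. A. HOLLEY, S. KUSUOKA, AND D. W. STROOCK, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal., 83 (1989), pp. 333–347.

[10] R. HOLLEY AND D. STROOCK, *Simulated annealing via Sobolev inequalities*, Comm. Math. Phys., 115 (1988), pp. 553–569.

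[11] L. MICLO, *Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre*, Ann. Inst. H. Poincaré Probab. Statist., 28 (1992), pp. 235–266.

[12] G. ROYER, *A remark on simulated annealing of diffusion processes*, SIAM J. Control Optim., 27 (1989), pp. 1403–1408.

[13] D. RUDOLF AND M. ULLRICH, *Positivity of hit-and-run and related algorithms*, Electron. Commun. Probab., 18 (2013); arXiv:1212.4512.

[14] Y. WANG AND L. ZHU, *Non-convex optimization in singular loss landscapes: Selection of minimizers and simulated annealing*, preprint, arXiv:2612.04186, 2026.
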